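# Dynamic Screening by Induction: Short Proofs for the Lasso and Group-Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic screening discards atoms of a dictionary while a sparse regression solver is running. Bonnefoy, Emiya, Ralaivola and Gribonval proved that this preserves convergence for every convergent solver and every family of screening tests, and they gave five such tests for the Lasso and Group-Lasso. This note reproves the theorem and the validity of all five tests at full strength, without using any cited result. The theorem follows from a two-case induction on the number of atoms. The tests follow from one elementary inequality, evaluated along one half-line. For the theorem alone the gain is small, since its original proof has three sentences. The substantial gain is in the complete guarantee for the concrete algorithms, which no longer needs a dual problem or a geometric construction.

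## I. Introduction

Consider the minimization over $x\in\mathbb R^K$ of

$$F(x)=\tfrac12\|Dx-y\|^2+\lambda\,\Omega(x). \tag{1}$$

Here $y\in\mathbb R^N$, $\lambda>0$, the columns $d_1,\dots,d_K$ of the dictionary $D$ are called atoms, and $\Omega$ is a convex penalty that promotes sparsity. As in [1], the minimizer $\tilde x$ is assumed to be unique.

#### Screening tests

**Definition 1.** A map $T:\{1,\dots,K\}\to\{0,1\}$ is a *screening test* if $T(i)=1$ implies $\tilde x(i)=0$.

Early examples are the SAFE test of El Ghaoui et al. [3] and the ST3 and Dome tests of Xiang et al. [4], [5]. The usual justification, surveyed in [6], passes to the dual of (1), encloses the dual optimum in a region, and maximizes over that region. The later frameworks [7], [8], [10] also rely on the dual problem.

#### Dynamic screening

Bonnefoy et al. [1], [2] apply a new test after every iteration of a solver. Theorem 1 of [1] states that the resulting algorithm still converges. Its proof identifies the solutions of all the reduced problems, shows that the sets of discarded atoms form a bounded monotone sequence, and applies the solver's guarantee once that sequence has become constant.

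To use the theorem, one must know that the proposed tests satisfy Definition 1. This is the content of Lemmata 2–6 of [1], and most of the proof effort there goes into them.

#### Illustration

For the Lasso, every trial point $z$ gives a lower bound on the correlation between an active atom and the residual $y-Dz$. Take $Dz$ to be a nonnegative multiple of the signed atom best correlated with $y$. The multiple zero gives SAFE. The multiple that minimizes $F$ gives ST3. A multiple adapted to the atom under test gives Dome.

#### Contributions

Section II-A proves the convergence theorem by induction. Section II-B states the five tests, with the numbering of [1], and the Appendix proves them together. This includes the dynamic Dome test, for which the appendix of [1] gives no argument. Section II-C covers the implemented variant, in which a test sees only the surviving atoms.

The inequality behind the tests (Lemma 7) is known in substance. It is the residual-centred version of the duality-gap test of Fercoq et al. [7]. That version is due to Herzet et al. [9] for the $\ell_1$ penalty, and its general form is in [10, Prop. 4.5]. The idea of screening without a region also comes from [9]. What I have not seen elsewhere is that ST3, its group version and Dome are all substitutions into this inequality.

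## II. Generalized Dynamic Screening

*Notation and definitions.* Let $\Gamma=\{1,\dots,K\}$. For $A\subset\Gamma$, the symbols $D_{[A]}$ and $x_{[A]}$ select the columns and entries indexed by $A$. Let $\mathbb R^A$ be the subspace of vectors in $\mathbb R^K$ that vanish outside $A$. Shortened vectors are always padded with zeros, so the problem with dictionary $D_{[A]}$ is the minimization of $F$ over $\mathbb R^A$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The truth value of a statement $P$ is written $[\![P]\!]$.

### A. The general algorithm and its convergence

A solver acts on a state $(X,\theta,\alpha)$. The columns of $X$ are primal variables, one of which is the current iterate. The vector $\theta$ lies in $\mathbb R^N$, and $\alpha$ collects auxiliary scalars. Write $p_A$ for the solver's update when the dictionary is $D_{[A]}$.

> **Algorithm 1 (dynamic screening from $A$).** Given $A\subset\Gamma$, a state whose primal variables lie in $\mathbb R^A$, and screening tests $\{T_\theta\}_{\theta\in\mathbb R^N}$, repeat:
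>
> 1. $(X,\theta,\alpha)\leftarrow p_A(X,\theta,\alpha)$;
> 2. $A\leftarrow\{i\in A: T_\theta(i)=0\}$;
> 3. set the rows of $X$ outside $A$ to zero.

The general algorithm of [1] is the case that starts from $A=\Gamma$.

As in [1], convergence may refer either to the iterates or to their objective values. Fix one meaning. Call $p$ *convergent* if, for all problem data and from every starting state, iterating $p$ converges to the solution of the corresponding problem. For an empty dictionary this holds trivially.

The words "from every starting state" are implicit in [1], whose proof applies the hypothesis to the state reached after the last removal. They are needed: otherwise a solver could record the initial number of atoms in $\alpha$ and freeze when that number changes.

**Theorem 1.** *Let $p$ be convergent and let $\{T_\theta\}$ be any family of screening tests. If $A$ contains the support of $\tilde x$, and in particular if $A=\Gamma$, then every run of Algorithm 1 from $A$ converges to $\tilde x$.*

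*Proof.* Use strong induction on $|A|$. A run that removes no atom is a run of $p_A$, so it converges to the minimizer of $F$ on $\mathbb R^A$, which is $\tilde x$. Any other run continues after its first removal as a run from a smaller set, which still contains the support of $\tilde x$ by Definition 1. ∎

### B. Instances of the screening tests

Let $\mathcal G$ be a partition of $\Gamma$ with weights $w_g>0$. The Group-Lasso is (1) with

$$\Omega(x)=\sum_{g\in\mathcal G}w_g\|x_{[g]}\|.$$

The Lasso is the case of singleton groups with unit weights. Put

$$\lambda_*=\max_{g\in\mathcal G}\frac{\|D_{[g]}^Ty\|}{w_g},$$

and let $g_*$ attain the maximum. Following [1], assume that $y$ and the atoms have unit norm and that $0<\lambda\le\lambda_*$.

Call $v\in\mathbb R^N$ *admissible* if

$$\|D_{[g]}^Tv\|\le w_g\quad\text{for every } g \text{ with } \tilde x_{[g]}\neq0. \tag{2}$$

The tests $T_\theta$ of [1] use $v=\mu\theta$, where the scalar $\mu$ is clipped so that $|\mu|\,\|D_{[g]}^T\theta\|\le w_g$ for all groups. This choice, which goes back to [3], is therefore admissible. In the following lemmata, $v$ is any admissible vector and

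$$R=\Big\|\frac y\lambda-v\Big\|,\qquad \delta=\Big(\frac{\lambda_*}{\lambda}-1\Big)w_{g_*}^2\ \ge 0 .$$

The proofs also show that all the square roots below are real.

#### 1) Tests for the Lasso

Here $\delta=\lambda_*/\lambda-1$. Choose $d_*\in\{\pm d_i\}$ with $d_*^Ty=\lambda_*$, and put $r=\sqrt{R^2-\delta^2}$.

**Lemma 2 (SAFE).** *The map $i\mapsto[\![\,|d_i^Ty|/\lambda+R<1\,]\!]$ is a screening test.*

**Lemma 3 (DST3).** *The map $i\mapsto[\![\,|d_i^T(y/\lambda-\delta d_*)|+r<1\,]\!]$ is a screening test.*

**Lemma 4 (DDome).** *For $t\in[-1,1]$, let*

$$Q(t)=\begin{cases}\lambda-1+\lambda/\lambda_*, & t<-\lambda_*,\\[2pt] (\lambda_*-\lambda)t+\lambda-\lambda r\sqrt{1-t^2}, & t\ge-\lambda_*.\end{cases}$$

*The map $i\mapsto[\![\,-Q(-d_*^Td_i)<y^Td_i<Q(d_*^Td_i)\,]\!]$ is a screening test.*

In the notation of [1], $Q^u_\theta(t)=Q(t)$ and $Q^l_\theta(t)=-Q(-t)$. The middle term is printed there as $x^Td_i$, a misprint for $y^Td_i$.

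#### 2) Tests for the Group-Lasso

Let $g(i)$ be the group containing $i$.

**Lemma 5 (GSAFE).** *The following map is a screening test:*

$$i\mapsto\big[\!\big[\,\|D_{[g(i)]}^Ty\|/\lambda+R\,\|D_{[g(i)]}\|<w_{g(i)}\,\big]\!\big].$$

**Lemma 6 (DGST3).** *Let*

$$n=\frac{D_{[g_*]}D_{[g_*]}^Ty}{\lambda_*},\qquad c=\frac y\lambda-\Big(\frac{n^Ty}{\lambda}-w_{g_*}^2\Big)\frac{n}{\|n\|^2},\qquad r=\sqrt{R^2-\|y/\lambda-c\|^2}.$$

*The following map is a screening test:*

$$i\mapsto\big[\!\big[\,\|D_{[g(i)]}^Tc\|+r\,\|D_{[g(i)]}\|<w_{g(i)}\,\big]\!\big].$$

### C. The turnkey instance

The ISTA implementation in [1] clips $\mu$ using only the surviving atoms, so $v=\mu\theta$ may violate the constraints of discarded atoms. While $A$ contains the support of $\tilde x$, this $v$ still satisfies (2), and the resulting test is valid. The induction in Theorem 1 applies tests only to such sets $A$, so it covers this implementation unchanged. The same holds for the other four tests.

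## III. Discussion

The induction replaces the sequence of discarded sets, its upper bound and its stabilization time by a statement about a single removal. It uses the same two facts as [1]: removals preserve $\tilde x$, and there are finitely many atoms. I claim a leaner proof of Theorem 1, but no new principle behind it.

Neither fact can be dispensed with. Removing an active atom clearly prevents convergence to $\tilde x$. To see that finiteness is needed, take the Lasso with infinitely many orthonormal atoms, $y=d_1$ and $\lambda=1/2$. Then $\tilde x=(1/2,0,0,\dots)$.

Let $p_A$ increment a counter $\alpha$ and set $\theta=\alpha d_1$. Let it then jump to the solution on $\mathbb R^A$ if $A\setminus\{1\}$ is empty or has an element at most $\alpha$, and leave $x$ unchanged otherwise. For fixed $A$, this solver converges from every state. Now start from $x=0$ and $\alpha=0$, and remove atom $t+1$ at the end of iteration $t$. Every removal is valid, but the iterate stays at $0$ forever.

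This example also bears on a shorter explanation offered in [7], namely that zeroing inactive coordinates cannot increase the distance to $\tilde x$. That observation holds in the example, so by itself it does not prove Theorem 1 for an arbitrary solver.

The saving is larger for the tests. The proof in [1] uses the dual problem, the primal–dual optimality relations, a sphere lemma and a scaling lemma. It then constructs an ellipsoid, a tangent half-space and an enclosing sphere. The Appendix replaces all of these by one lemma and one substitution.

## Appendix: Proofs of the Screening Tests

Fix an admissible $v$ and a group $g$ with $\tilde x_{[g]}\ne0$. We must show that no test discards $g$. Let $e\in\mathbb R^g$ be the unit vector with $e_{[g]}=\tilde x_{[g]}/\|\tilde x_{[g]}\|$, and put $d=De$.

#### Base inequality

**Lemma 7.** *For every $z\in\mathbb R^K$, the number $\Delta(z)=2F(z)-\|y\|^2+\|y-\lambda v\|^2$ is nonnegative, and*

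$$\lambda w_g\le d^T(y-Dz)+\|d\|\sqrt{\Delta(z)} .$$

*Proof.* For small $|\varepsilon|$ we have $\Omega(\tilde x+\varepsilon e)=\Omega(\tilde x)+\varepsilon w_g$. The derivative of $F(\tilde x+\varepsilon e)$ vanishes at $\varepsilon=0$, so

$$\lambda w_g=d^T(y-D\tilde x)=d^T(y-Dz)+d^TD(z-\tilde x).$$

By Cauchy–Schwarz, it remains to show that $\|D(z-\tilde x)\|^2\le\Delta(z)$.

For $0<\varepsilon<1$, expanding the square and using the convexity of $\Omega$ gives

$$F(\tilde x)\le F\big((1-\varepsilon)\tilde x+\varepsilon z\big)\le(1-\varepsilon)F(\tilde x)+\varepsilon F(z)-\tfrac12\varepsilon(1-\varepsilon)\|D(z-\tilde x)\|^2 .$$

Subtract $F(\tilde x)$, divide by $\varepsilon$ and let $\varepsilon\to0$ to get

$$\|D(z-\tilde x)\|^2\le 2F(z)-2F(\tilde x). \tag{3}$$

By (2) and Cauchy–Schwarz in each group, $\Omega(\tilde x)\ge v^TD\tilde x$. Completing the square then gives

$$2F(\tilde x)\ge\|D\tilde x-y+\lambda v\|^2+\|y\|^2-\|y-\lambda v\|^2\ge\|y\|^2-\|y-\lambda v\|^2. \tag{4}$$

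Substituting (4) into (3) finishes the proof. ∎

Inequalities (3) and (4) are the standard quadratic-growth and weak-duality bounds.

#### Sphere tests

Let $u\in\mathbb R^{g_*}$ have $u_{[g_*]}=D_{[g_*]}^Ty/\lambda_*$. Then $\|u\|=w_{g_*}$, and with $n$ as in Lemma 6,

$$Du=n,\qquad \Omega(u)=w_{g_*}^2,\qquad n^Ty=\lambda_*w_{g_*}^2>0 .$$

In particular, $n\neq0$ and $n^Ty/\lambda-w_{g_*}^2=\delta$. For any $s\ge0$, apply Lemma 7 at $z=\lambda su$ and divide by $\lambda$:

$$w_g\le d^Tc_s+\|d\|\,r_s,\qquad\text{where}\quad c_s=\frac y\lambda-sn,\quad r_s=\sqrt{R^2-2s\delta+s^2\|n\|^2}. \tag{5}$$

*Proof of Lemmata 2, 3, 5 and 6.* Since $e$ is a unit vector supported on $g$, inequality (5) implies

$$w_g\le\|D_{[g]}^Tc_s\|+r_s\|D_{[g]}\| .$$

At $s=0$ we have $(c_s,r_s)=(y/\lambda,R)$, which proves Lemma 5. At $s=\delta/\|n\|^2$ we have $(c_s,r_s)=(c,r)$, which proves Lemma 6. For the Lasso, take $g_*$ to be the index of $\pm d_*$. Then $n=d_*$, and the same two values of $s$ give Lemmata 2 and 3. ∎

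#### Dome test

*Proof of Lemma 4.* Now $g=\{i\}$ and $d=\operatorname{sign}(\tilde x(i))\,d_i$. Put $t=d_*^Td$. It suffices to prove $y^Td\ge Q(t)$, since this contradicts one of the two strict inequalities in the test.

The vector $y/\lambda_*$ is admissible, and its distance to $y/\lambda$ is $R_0=1/\lambda-1/\lambda_*=\delta/\lambda_*$. Decreasing $R$ cannot decrease $Q$. Replacing $v$ by $y/\lambda_*$ if necessary, we may therefore assume $R\le R_0$. Inequality (5) reads

$$y^Td\ge\lambda\Big(1+st-\sqrt{r^2+(s-\delta)^2}\Big)\qquad\text{for all } s\ge0. \tag{6}$$

- If $t<-\lambda_*$ or $t=-1$, then $Q(t)=\lambda(1-R_0)$, and $s=0$ gives the claim. (When $t=-1=-\lambda_*$, the two formulas for $Q$ agree.)
- If $t=1$, then $d=d_*$ and $y^Td=\lambda_*=Q(1)$.
- Otherwise, take $s=\delta+rt/\sqrt{1-t^2}$. This is clearly nonnegative when $t\ge0$. When $t<0$, we have $R|t|\le R_0\lambda_*=\delta$, which is equivalent to $r|t|\le\delta\sqrt{1-t^2}$, so again $s\ge0$. The right side of (6) is then $\lambda\big(1+\delta t-r\sqrt{1-t^2}\big)=Q(t)$. ∎
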